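# Self-Debiased Covariate Shift Adaptation: The 3/2-Power Divergence Characterizes the Root-n Exponent for Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider labeled train data and unlabeled test data, each of size $n$, under a covariate shift. The outcomes and the density ratio are bounded, and the ratio belongs, up to normalization, to a known class. The train distribution and the regression function are otherwise arbitrary. We determine what the minimax rate of density-ratio estimation implies about the minimax rate for the test mean, and conversely. We treat every Bregman loss whose generator has second derivative of order $t^{p-2}$, with $1\le p\le2$. This includes the Kullback–Leibler and logistic losses ($p=1$) and the squared loss ($p=2$). Up to factors $n^{o(1)}$, a density-ratio risk of $n^{-\max\{1/2,p/3\}}$ is sufficient for root-$n$ adaptation, and a risk of $n^{-\min\{1/2,p/3\}}$ is necessary. Explicit classes show that neither exponent can be improved. Thus, exactly one order in this family, $p=3/2$, gives a necessary and sufficient criterion for every class. For every other order, one class can be easier than another for ratio estimation and yet harder for adaptation. The positive results extend to the coefficients of misspecified linear models with a fixed number of bounded, nondegenerate regressors.

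## 1 Introduction

Suppose that a regression model is trained on one population and used on another, from which only covariates have been collected. If the model is misspecified, its best parameter depends on the population. Importance weighting corrects for this dependence through the ratio of the two covariate densities (Shimodaira, 2000). However, the error of the estimated ratio then enters the parameter estimate at first order.

Kato, Matsui, and Inokuchi (2023) propose two remedies. Their doubly robust (DR) estimator is $\sqrt n$-consistent when the product of the $L^2$ errors of a ratio estimator and a regression estimator is $o_p(n^{-1/2})$. Their self-debiased (SDB) estimator aims at the same rate without a flexible regression estimator. As we explain in Section 3, consistency of the ratio estimator is not enough for this aim. This raises the question that we study: how well, and in which loss, must the density ratio be estimable for adaptation to succeed when nothing is assumed about the regression function beyond boundedness?

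Results for approximately sparse models suggest that an $L^2$ rate faster than $n^{-1/4}$ should be enough (Bradic et al., 2019). We show that it is not. The overlap condition for covariate shift bounds the ratio from above but allows it to approach zero. The squared loss gives too little weight to regions where the ratio is small. The Kullback–Leibler (KL) loss gives them too much.

Our results hold for an arbitrary class of bounded ratios, with bounded outcomes and with risks taken uniformly over train distributions. They are summarized below. An entry $\tau$ stands for a density-ratio risk $n^{-\tau+o(1)}$, and the goal is an adaptation error $n^{-1/2+o(1)}$. Every entry is sharp.

| Density-ratio loss | Sufficient | Necessary |
|---|---|---|
| Squared | $2/3$ | $1/2$ |
| KL or logistic | $1/2$ | $1/3$ |
| $3/2$-power | $1/2$ | $1/2$ |

Strictly above the sufficient exponent, we obtain the exact rate $O(n^{-1/2})$. We also determine the sharp sufficient and necessary exponents for every slower polynomial target rate.

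The number $3/2$ has a simple heuristic explanation. Consider a region of constant train probability on which the ratio is of order $v$. It contains about $nv$ test observations, so a pattern described by more than about $nv$ bits can remain hidden in the ratio there. The same pattern can remain hidden in $n$ train outcomes if its amplitude is of order $\sqrt v$. Together, the two perturbations move the test mean by $v\cdot\sqrt v=v^{3/2}$.

**Organization.** Section 2 describes the model. Section 3 introduces the density-ratio losses and revisits self-debiasing. Section 4 states the results, and Section 5 compares them with earlier work. Section 6 concludes. The proofs are in the appendices.

## 2 Basic Setup

### 2.1 Observations

Let $\mathcal X$ be an infinite Borel subset of $\mathbb R^d$. We observe i.i.d. train data $\{(X_i,Y_i)\}_{i=1}^n$ with $X_i\sim P$. Independently, we observe i.i.d. test covariates $\{\widetilde X_j\}_{j=1}^n$ with $\widetilde X_j\sim Q$. Minimax risks are monotone in both sample sizes, so our rates are unchanged if the test sample has size $\rho n$ for a fixed $\rho>0$.

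Estimators may be randomized. We write $P(g)=\int g\,dP$.

### 2.2 Covariate Shift

The conditional law of the outcome given the covariate is the same in both populations. Its mean is $f_0(x)=\mathbb E[Y\mid X=x]$.

Let $\mathcal W$ be a known class of functions $w:\mathcal X\to[0,1]$, which we regard as unnormalized density ratios.

**Assumption 2.1.** We have $|Y|\le1$. For some $w\in\mathcal W$ with $P(w)\ge1/B$,
$$
r_0:=\frac{dQ}{dP}=\frac{w}{P(w)}.
$$

For $B\ge1$, let $\mathcal M(\mathcal W,B)$ be the set of all distributions satisfying this assumption. In this model, $0\le r_0\le B$. No smoothness is imposed on $P$ or $f_0$.

For measurability only, we assume that $\mathcal W$ is indexed by a standard Borel space and that evaluation is jointly measurable. Estimators are universally measurable.

### 2.3 Parametric Regression Models

For a linear model $g_\beta(x)=Z(x)^\top\beta$, the test-risk minimizer is
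$$
\widetilde\beta_0=\Sigma^{-1}Q(Zf_0),\qquad \Sigma=Q(ZZ^\top).
$$
The model may be misspecified. Whenever we consider such a model, we impose the following condition.

**Assumption 2.2.** The known vector $Z$ has fixed dimension and coordinates bounded by one. Moreover, $\Sigma\succeq\lambda_0I$ for a known $\lambda_0>0$.

Our lower bounds already hold for the intercept-only model, in which $\widetilde\beta_0=Q(f_0)$. We therefore define the adaptation risk by
$$
\mathfrak A_n(\mathcal W,B)=\inf_{\widehat\theta}\sup_{\mathcal M(\mathcal W,B)}\mathbb E\big|\widehat\theta-Q(f_0)\big|.
$$
The *adaptation exponent* is
$$
\alpha(\mathcal W)=\sup\big\{\alpha\le1/2:\ \mathfrak A_n(\mathcal W,B)=O(n^{-\alpha})\text{ for every fixed }B\big\}.
$$

## 3 Density-Ratio Estimation and Self-Debiasing

### 3.1 Bregman Losses

Standard density-ratio methods minimize a Bregman divergence (Sugiyama, Suzuki, and Kanamori, 2012). For a convex generator $\phi$ that is twice continuously differentiable on $(0,\infty)$, the loss from estimating $u$ by $g$ is
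$$
d_\phi(u,g)=\int_{\min(u,g)}^{\max(u,g)}|u-t|\,\phi''(t)\,dt.
$$
For positive arguments, this equals $\phi(u)-\phi(g)-\phi'(g)(u-g)$.

**Assumption 3.1.** The loss has *order* $p\in[1,2]$. That is, for every $B$, the function $t^{2-p}\phi''(t)$ is bounded above and away from zero on $(0,B]$.

Least-squares importance fitting (LSIF; Kanamori, Hido, and Sugiyama, 2009) uses $\phi''(t)=1$, which has order $2$. The KL and logistic losses use $1/t$ and $1/\{t(1+t)\}$, which have order $1$. The power divergences of Basu et al. (1998) give the intermediate orders. In particular, $\phi(t)=\frac43t^{3/2}$ has order $3/2$ and corresponds to the fitting criterion $\frac23P(g^{3/2})-2Q(\sqrt g)$.

Define the density-ratio risk and its exponent by
$$
\mathfrak L_n(\mathcal W,B)=\inf_{\widehat r}\sup_{\mathcal M(\mathcal W,B)}\mathbb E\int d_\phi(r_0,\widehat r)\,dP,
$$
$$
\tau_p(\mathcal W)=\sup\big\{\tau\le1:\ \mathfrak L_n(\mathcal W,B)=O(n^{-\tau})\text{ for every fixed }B\big\}.
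$$
Here, $\widehat r\ge0$ is computed from the two covariate samples. Clipping it at $B$ cannot increase the loss. Hence, the exponent depends on $\phi$ only through $p$.

### 3.2 Self-Debiasing with an Estimated Ratio

The SDB estimator inserts a preliminary fit of $g_\beta$ into the DR risk in place of an estimator of $f_0$. Corollary 4.6 of Kato et al. (2023) states that it is $\sqrt n$-consistent whenever the ratio estimator is consistent.

**Remark.** That statement needs a further condition. Let $P=Q$ be uniform on $\{-1,1\}$, and take $Y=X$, $g_\beta\equiv\beta$, and weights $\widehat r(x)=1+n^{-1/4}x$. On each fold, the SDB estimate is the preliminary mean $\overline Y$ plus the average of $\widehat r(X_i)(Y_i-\overline Y)$. It therefore equals $n^{-1/4}+O_p(n^{-1/2})$, whereas $\widetilde\beta_0=0$.

This example concerns one estimator. We next determine what is possible for all estimators.

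## 4 Limits of Self-Debiased Covariate Shift Adaptation

For $\kappa>0$, define
$$
T_p^+(\kappa)=\max\Big\{\frac{2\kappa}{1+2\kappa},\frac{p\kappa}{1+\kappa}\Big\},\qquad
T_p^-(\kappa)=\min\Big\{\frac{2\kappa}{1+2\kappa},\frac{p\kappa}{1+\kappa}\Big\}.
$$
Both functions are continuous and strictly increasing in $\kappa$.

### 4.1 Sufficient and Necessary Rates

The first theorem applies to every class. In particular, it assumes neither convexity nor an entropy bound. The proof is in Appendix A.

**Theorem 4.1.** Under Assumptions 2.1 and 3.1, the following hold for every $\mathcal W$ and every $\kappa\in(0,1/2]$.

1. If $\tau_p(\mathcal W)\ge T_p^+(\kappa)$, then $\alpha(\mathcal W)\ge\kappa$.
2. If $\alpha(\mathcal W)\ge\kappa$, then $\tau_p(\mathcal W)\ge T_p^-(\kappa)$.
3. If $\tau_p(\mathcal W)>\max\{1/2,p/3\}$, then $\mathfrak A_n(\mathcal W,B)=O(n^{-1/2})$ for every $B$.

Under Assumption 2.2, the rates in parts 1 and 3 are also attainable for $\mathbb E\|\widehat\beta-\widetilde\beta_0\|$.

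### 4.2 Lower Bounds

We construct two families of classes. In the first, the ratio fluctuates around a constant level. In the second, it fluctuates near zero. The classes do not depend on $n$ or $p$.

**Theorem 4.2.** For every $\kappa\in(0,1)$, there are countable classes $\mathcal W_\kappa^{\rm mid}$ and $\mathcal W_\kappa^{\rm low}$ with the following properties.

1. Both have adaptation exponent $\min\{\kappa,1/2\}$ and satisfy $\mathfrak A_n(\mathcal W,2)\ge cn^{-\kappa}$ for some $c>0$ and all large $n$. If $\kappa>1/2$, both satisfy $\mathfrak A_n(\mathcal W,B)=O(n^{-1/2})$ for every $B$.
2. For every loss satisfying Assumption 3.1,
$$
\tau_p(\mathcal W_\kappa^{\rm mid})=\frac{2\kappa}{1+2\kappa},\qquad
\tau_p(\mathcal W_\kappa^{\rm low})=\frac{p\kappa}{1+\kappa}.
$$
These rates are attained, without logarithmic factors, by LSIF over finite sets of candidates.

The proof is in Appendix G. At each $\kappa$, one class attains $T_p^+(\kappa)$ and the other attains $T_p^-(\kappa)$. Hence, $T_p^-$ cannot be increased in Theorem 4.1. By applying the examples just below $\kappa$, we also see that $T_p^+$ cannot be decreased.

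### 4.3 The 3/2-Power Divergence

**Corollary 4.3.** Under Assumption 2.1, every class $\mathcal W$ satisfies
$$
\alpha(\mathcal W)=\frac12\quad\Longleftrightarrow\quad\tau_{3/2}(\mathcal W)\ge\frac12.
$$
For $p\in[1,2]\setminus\{3/2\}$, no threshold on $\tau_p$ gives such an equivalence. Indeed, there are classes with $\tau_p(\mathcal W_1)>\tau_p(\mathcal W_2)$ such that $\alpha(\mathcal W_1)<1/2$, while $\mathfrak A_n(\mathcal W_2,B)=O(n^{-1/2})$ for every $B$.

*Proof.* At $\kappa=1/2$, the two numbers defining $T_p^\pm$ are $1/2$ and $p/3$. They coincide when $p=3/2$, so Theorem 4.1 gives the equivalence.

For any other $p$, continuity gives $0<\kappa_1<1/2<\kappa_2<1$ with $T_p^+(\kappa_1)>T_p^-(\kappa_2)$. Take the classes in Theorem 4.2 that attain these two exponents. ∎

More generally, $T_p^+(\kappa)=T_p^-(\kappa)$ exactly when $p=(2+2\kappa)/(1+2\kappa)$. For $\kappa\le1/2$, the loss of this order characterizes the property $\alpha(\mathcal W)\ge\kappa$.

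**Remark.** If the functions in $\mathcal W$ are uniformly bounded away from zero, estimators can also be clipped from below. All the losses are then equivalent. Thus, the dependence on $p$ is caused entirely by small density ratios.

### 4.4 Double Robustness

The same construction shows when the product condition of the DR estimator cannot be relaxed. The proof is also in Appendix G.

**Theorem 4.4.** Let $0<a<1/2$ and $b\ge0$. The class $\mathcal W=\mathcal W^{\rm low}_{a/(1-a)}$ admits ratio estimation with $\mathbb E\|\widehat r-r_0\|_{L^2(P)}^2=O(n^{-2a})$, uniformly over each $\mathcal M(\mathcal W,B)$. Nevertheless, for some $c>0$ and all large $n$,
$$
\inf_{\widehat\theta}\ \sup_{\mathcal M(\mathcal W,2):\ \|f_0\|_\infty\le n^{-b}}\mathbb E\big|\widehat\theta-Q(f_0)\big|\ \ge\ c\,n^{-a-\max\{b,\,a/2\}}.
$$
For each $n$, the bound holds on a submodel in which $P$ is known.

In this submodel, the regression estimator $\widehat f=0$ has error at most $n^{-b}$. The lower bound is polynomially larger than $n^{-1/2}$ whenever $a<1/3$ and $a+b<1/2$. Therefore, when $a<1/3$, a root-$n$ guarantee based on these two error bounds requires $a+b\ge1/2$, even if the ratio class is known. When $a>1/3$, Theorem 4.1 shows that no regression estimator is needed.

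Kato et al. (2023) write the $L^2$ rate of the ratio estimator as $n^{-1/\{2(1+\gamma)\}}$, with $0<\gamma<1$. Suppose that this rate holds uniformly in our sense. It then guarantees root-$n$ adaptation when $\gamma<1/2$. When $1/2\le\gamma<1$, the best adaptation exponent that it guarantees is exactly $1/(1+2\gamma)$. This concerns the rate alone. A particular class, such as a ball in a kernel space, may permit more.

## 5 Related Work

Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2024) prove the optimality of first-order debiasing and of the product rate when only error bounds around fixed pilot estimators are known. Theorem 4.4 instead concerns one known ratio class that is learnable at all sample sizes.

With more structure, one accurate nuisance estimator can suffice. Bradic et al. (2019) show that, in approximately sparse partially linear models, root-$n$ estimation is possible exactly when one sparsity index exceeds $1/2$. This corresponds to an $L^2$ rate faster than $n^{-1/4}$. Wang and Shah (2020) debias inverse weighting under a sparse logistic propensity model.

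For general learners, Gu et al. (2026) obtain an error that is quadratic in the critical radius of a local Rademacher complexity, together with a matching worst-case lower bound. Gu (2026) and Hu and Simchi-Levi (2026) develop this theory further for partially linear models. Adil and Błasiok (2025) give covariate-shift guarantees for arbitrary bounded outcomes under several assumptions on the densities. Our results differ from these in relating the two actual minimax risks of each class, in both directions. The dependence on the loss does not appear in these earlier results.

Menon and Ong (2016) and Zellinger (2025) study the choice of density-ratio loss and emphasize accuracy at large ratio values. Our results identify the weight that adaptation requires at small values. It is known that estimation rates change near zero; see Patschkowski and Rohde (2016) for densities and Bilodeau, Foster, and Roy (2020) for the logarithmic loss.

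Our proofs use several earlier ideas.

- The covering argument combines the pattern counting of Alon et al. (1997) with the halving procedure of Alon et al. (2021).
- The moment-matching argument follows the method of Wu and Yang (2016). Zeng et al. (2024) use this method for treatment effects with discrete covariates.
- The ratio estimator builds on the mixture argument of Yang and Barron (1999).
- Making outcome residuals orthogonal to all candidate weights is the universal adaptability principle of Kim et al. (2022). We implement it by defensive forecasting (Vovk, Takemura, and Shafer, 2005) and chaining of experts (Cesa-Bianchi and Lugosi, 1999).

## 6 Conclusion

For bounded outcomes, bounded ratios, and unrestricted train distributions, we determined the sharp implications between the exponents of density-ratio estimation and covariate shift adaptation. Among Bregman losses of orders between one and two, only order $3/2$ characterizes the root-$n$ exponent for every class.

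The equivalence does not resolve subpolynomial factors at the threshold. Our general estimators use covers of the ratio class, and we make no claim about their computational efficiency or asymptotic normality.

## Appendix A. Proof of Theorem 4.1

Positive constants $c,C$ may change from line to line. They may depend on the class, the loss, and fixed parameters such as $B$ and $\kappa$. They do not depend on the sample size, the scale $\epsilon$, or the distribution in the model.

We first record bounds on the loss. For $u\in[0,B]$, $g\in(0,B]$, and $M=\max(u,g)$,
$$
cM^{p-2}(u-g)^2\le d_\phi(u,g)\le C\{1+\log(M/g)\}M^{p-2}(u-g)^2. \tag{1}
$$
The lower bound follows from $t^{p-2}\ge M^{p-2}$ for $t\le M$. For the upper bound, consider three cases.

- If $u\le g$, use $(t-u)t^{p-2}\le(g-u)g^{p-2}$ on the interval of integration.
- If $g<u\le2g$, the second derivative is of order $M^{p-2}$ throughout that interval.
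- If $u>2g$, use $u\int_g^ut^{p-2}dt\le u^p\log(u/g)$ and $u-g\ge u/2$.

We connect the two estimation problems through the following object.

**Definition.** A *cube* in $\mathcal W$ with dimension $D$, gap $\epsilon$, precision $\zeta$, and anchor level $u_*$ consists of:

- distinct points $x_0,\ldots,x_D$;
- numbers $u_0,u_i^-,u_i^+\in[0,1]$ with $u_0\ge u_*$ and $u_i^+-u_i^-\ge\epsilon$;
- functions $w_\sigma\in\mathcal W$, indexed by $\sigma\in\{-1,1\}^D$, such that
$$
|w_\sigma(x_0)-u_0|\le\zeta,\qquad |w_\sigma(x_i)-u_i^{\sigma_i}|\le\zeta\quad(1\le i\le D).
$$

We say that $\mathcal W$ has *property* $\mathsf C(\kappa)$ if the following holds for every $u_*\in(0,1]$ and all sufficiently small $\epsilon$: every cube with gap $\epsilon$, precision $\epsilon^{3+1/\kappa}$, and anchor level $u_*$ has dimension at most $\epsilon^{-1/\kappa}$.

Fixing some of the signs in a cube gives a cube of smaller dimension. In the next four lemmas, $0<\kappa<1$.

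**Lemma A.1.** If $\tau_p(\mathcal W)>T_p^+(\kappa)$, then $\mathsf C(\kappa)$ holds.

**Lemma A.2.** If $\alpha(\mathcal W)>\kappa$, then $\mathsf C(\kappa)$ holds.

**Lemma A.3.** If $\mathsf C(\kappa)$ holds, then $\mathfrak L_n(\mathcal W,B)=O(n^{-T_p^-(\kappa)}\log^4n)$ for every $B$ and every loss of order $p\in[1,2]$.

**Lemma A.4.** Suppose that $\mathsf C(\kappa)$ holds, and let $z:\mathcal X\to[-1,1]$ be known. For every $B$, the parameter $Q(zf_0)$ can be estimated uniformly over $\mathcal M(\mathcal W,B)$ with expected absolute error $O(n^{-\kappa}\log^2n)$ if $\kappa\le1/2$, and $O(n^{-1/2})$ if $\kappa>1/2$.

*Proof of Theorem 4.1.* Under the hypothesis of part 1, Lemma A.1 gives $\mathsf C(\kappa')$ for every $\kappa'\in(0,\kappa)$. Apply Lemma A.4 and let $\kappa'\uparrow\kappa$. Part 2 follows in the same way from Lemmas A.2 and A.3.

For part 3, choose $\kappa'\in(1/2,1)$ with $T_p^+(\kappa')<\tau_p(\mathcal W)$. Then apply Lemmas A.1 and A.4.

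For a linear model, estimate each coordinate of $\theta=Q(Zf_0)$ by Lemma A.4. Let $\widehat\Sigma$ be the Frobenius projection of the empirical test Gram matrix onto $\{S:S\succeq\lambda_0I\}$. Then $\mathbb E\|\widehat\Sigma-\Sigma\|=O(n^{-1/2})$. The estimator $\widehat\beta=\widehat\Sigma^{-1}\widehat\theta$ satisfies
$$
\|\widehat\beta-\widetilde\beta_0\|\le\lambda_0^{-1}\big(\|\widehat\theta-\theta\|+\|\widehat\Sigma-\Sigma\|\,\|\widetilde\beta_0\|\big).
$$
Since $\|\widetilde\beta_0\|$ is uniformly bounded, the last claim follows. ∎

## Appendix B. Proof of Lemma A.1

**Lemma B.1.** Fix $u_*>0$. Suppose that $\mathcal W$ contains a cube of sufficiently large dimension $D$, with anchor level $u_*$, such that
$$
u_i^+\in[v,2v],\qquad u_i^+-u_i^-\in[\Delta,2\Delta],\qquad \zeta\le\frac{\Delta^2}{vD},
$$
where $0<\Delta\le v\le1$. Then, for a sufficiently small constant $c_1>0$ and $N=\lfloor c_1vD/\Delta^2\rfloor$,
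$$
\mathfrak L_N(\mathcal W,4/u_*)\ge cv^{p-2}\Delta^2.
$$

*Proof.* Let $P$ put mass $1/2$ on $x_0$ and mass $1/(2D)$ on each other point. Since $\zeta\le\Delta/D$, we have $u_*/4\le P(w_\sigma)\le1$ for large $D$.

Let $w_+$ and $w_-$ correspond to sign vectors that differ only at coordinate $i$. At the other points, use $(\sqrt s-\sqrt t)^2\le|s-t|$. This gives
$$
P\big((\sqrt{w_+}-\sqrt{w_-})^2\big)\le2\zeta+\frac{(2\Delta+2\zeta)^2}{2D(v-\zeta)}\le\frac{C\Delta^2}{vD}.
$$
For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Thus, the squared Hellinger distance between the two test distributions is also at most $C\Delta^2/(vD)$. The train covariates have the same law in both cases. For small $c_1$, the two laws of the data are therefore within total variation $1/2$.

Next, $|P(w_+)-P(w_-)|\le2\zeta+\Delta/D\le3\Delta/D$. For large $D$, the ratios $y_\pm=w_\pm(x_i)/P(w_\pm)$ consequently satisfy
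$$
y_+-y_-\ge\Delta/2,\qquad y_+\le Cv.
$$
The loss $d_\phi(y,g)$ increases as $g$ moves away from $y$. Comparing $g$ with the midpoint of $y_-$ and $y_+$ and applying (1), we obtain
$$
d_\phi(y_+,g)+d_\phi(y_-,g)\ge cv^{p-2}\Delta^2\qquad\text{for every }g\ge0.
$$

Integrate this inequality against the minimum of the two data laws, which has mass at least $1/2$. Then average over the remaining signs and sum over $i$ with weights $1/(2D)$. The result is the claimed lower bound on the average risk over $\sigma$. ∎

*Proof of Lemma A.1.* Choose $\kappa'>\kappa$ such that $\tau:=T_p^+(\kappa')<\tau_p(\mathcal W)$. Then
$$
p/\tau-1\le1/\kappa',\qquad 2/\tau-2\le1/\kappa'. \tag{2}
$$

Suppose that $\mathsf C(\kappa)$ fails. For some $u_*$ and a sequence $\epsilon\to0$, there are cubes with gap $\epsilon$, precision $\epsilon^{3+1/\kappa}$, and dimension $\lceil\epsilon^{-1/\kappa}\rceil$.

Group the coordinates according to the intervals $[2^j\epsilon,2^{j+1}\epsilon)$ that contain $u_i^+$ and $u_i^+-u_i^-$. The largest group gives a cube of the form in Lemma B.1, with $\epsilon\le\Delta\le v\le1$ and
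$$
\frac{c\,\epsilon^{-1/\kappa}}{\log^2(1/\epsilon)}\le D\le2\epsilon^{-1/\kappa}.
$$
The precision requirement of that lemma holds when $\epsilon\le1/2$.

Since $\mathfrak L_N=O(N^{-\tau})$, Lemma B.1 gives $v^{p-2}\Delta^2\le C(vD/\Delta^2)^{-\tau}$. Rearranging and applying (2), we obtain
$$
D\le Cv^{1-p/\tau}(\Delta/v)^{2-2/\tau}\le C\Delta^{-1/\kappa'}\le C\epsilon^{-1/\kappa'}.
$$
This contradicts the lower bound on $D$ as $\epsilon\to0$. ∎

## Appendix C. Proof of Lemma A.2

The hypothesis implies $\kappa<1/2$. Choose $\kappa'\in(\kappa,\alpha(\mathcal W))$ and an integer $L\ge2$ with $\kappa'(1-1/L)>\kappa$.

Suppose that $\mathsf C(\kappa)$ fails. Along a sequence $\epsilon\to0$, take cubes with a fixed anchor level $u_*$, gap $\epsilon$, precision $\zeta=\epsilon^{3+1/\kappa}$, and dimension $D=\lceil\epsilon^{-1/\kappa}\rceil$. Set
$$
n=\lfloor D^{1-1/L}\rfloor,\qquad B=(2+2L)/u_*.
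$$
Our choices imply
$$
\mathfrak A_n(\mathcal W,B)=O(n^{-\kappa'})=o(\epsilon). \tag{3}
$$

**Step 1: Two priors.** Let $M$ be uniform on $\{1,\ldots,L\}$. The matrix $(m^j)_{1\le j,m\le L}$ is invertible. Hence, there is a function $\psi$ with $|\psi|\le1$ such that $\mathbb E[\psi(M)M]>0$ and $\mathbb E[\psi(M)M^j]=0$ for $2\le j\le L$.

Let $S\in\{-1,1\}$ have conditional mean $\psi(M)$. Then
$$
\mathbb E[SM]=c_L>0,\qquad \mathbb E[SM^j]=0\quad(2\le j\le L). \tag{4}
$$

Draw independent copies $(M_i,S_i)$ and, independently, uniform signs $\sigma_i$. Define a measure $\nu$ by $\nu(\{x_0\})=1$ and $\nu(\{x_i\})=M_i/D$. Under hypothesis $\pm$, let
$$
P\propto\nu,\qquad Q\propto w_\sigma\nu,\qquad f_0(x_0)=0,\qquad f_0(x_i)=\pm S_i\sigma_i,
$$
and let $Y=f_0(X)$. For small $\epsilon$, all these distributions belong to $\mathcal M(\mathcal W,B)$.

**Step 2: Separation.** We have
$$
\pm Q(f_0)=\frac{D^{-1}\sum_iM_iS_i\sigma_iw_\sigma(x_i)}{\nu(w_\sigma)}.
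$$
The denominator is at most $1+L$. Replacing $w_\sigma(x_i)$ by $u_i^{\sigma_i}$ changes the numerator by at most $L\zeta$. After this replacement, the numerator has mean at least $c_L\epsilon/2$ and variance at most $L^2/D=o(\epsilon^2)$. Thus, $\pm Q(f_0)\ge c\epsilon$ with probability tending to one.

**Step 3: Poisson sampling.** Let $\Lambda=4n/u_*$. Given the parameters, observe independent Poisson samples with intensities $\Lambda\nu$ and $\Lambda w_\sigma\nu$, with outcomes attached to the first sample. Each sample has expected size at least $2n$. Hence, both contain at least $n$ observations with probability tending to one.

Apply an estimator attaining (3) to $n$ randomly chosen observations from each sample. By Markov's inequality and Step 2, its sign identifies the hypothesis with probability tending to one.

**Step 4: Indistinguishability.** Replace $w_\sigma(x_0)$ and $w_\sigma(x_i)$ in the test intensity by $u_0$ and $u_i^{\sigma_i}$. This changes each law of the Poisson data by at most $\Lambda(1+L)\zeta=o(1)$ in total variation. After this change, the observations at different points are independent under each prior. Those at $x_0$ have the same law under both hypotheses.

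At $x_i$, we observe a train count $k$, a test count $l$, and, if $k\ge1$, a common outcome $y\in\{-1,1\}$. Outcomes of the experiment with $k=0$ have the same probability under both hypotheses. Put $\lambda=\Lambda/D$ and $u=u_i^{\sigma_i}$. For $k\ge1$, the difference between the two probabilities of $(k,l,y)$ is
$$
y\,\mathbb E\left[S_i\sigma_i\,e^{-\lambda M_i(1+u)}\frac{(\lambda M_i)^{k+l}u^l}{k!\,l!}\right].
$$

Expand the exponential in powers of $\lambda M_i$. The only term of total degree one has $k=1$ and $l=0$. It vanishes because $\sigma_i$ is centered and independent of $(M_i,S_i)$. All terms of degrees $2,\ldots,L$ vanish by (4) and the same independence.

Summing the absolute values of the remaining terms over $(k,l,y)$ gives at most
$$
2\sum_{j>L}\frac{(4L\lambda)^j}{j!}\le C\lambda^{L+1}.
$$
The total variation between the two hypotheses is therefore at most
$$
CD\lambda^{L+1}+o(1)\le CD^{-1/L}+o(1)=o(1).
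$$
This contradicts Step 3. ∎

## Appendix D. Covers of the Pooled Sample

Both estimators use the following lemma.

**Lemma D.1.** Suppose that $\mathsf C(\kappa)$ holds, and fix $B$. For any $x_1,\ldots,x_n$ and any $\epsilon\in(0,1]$, the set
$$
\Big\{(s\,w(x_i))_{i\le n}:\ w\in\mathcal W,\ s\in[1,B],\ \max_iw(x_i)\ge\tfrac1{2B}\Big\}
$$
has a nonempty sup-norm $\epsilon$-cover $\mathcal L\subset[0,B]^n$ with
$$
\log|\mathcal L|\le C\epsilon^{-1/\kappa}\log^2(2n/\epsilon).
$$

*Proof.* It suffices to consider small $\epsilon$. Put $\zeta=\epsilon^{3+1/\kappa}$. Round each $w(x_i)$ upward to the grid $G\subset[0,1]$ of mesh $1/\lceil1/\zeta\rceil$. Partition the rounded vectors into at most $n|G|$ groups, according to their first coordinate with value at least $1/(2B)$ and that value. Fix one group $U_0$.

A *pattern* consists of an index set $I$ and pairs $u_i^-,u_i^+\in G$, for $i\in I$, with $u_i^+-u_i^-\ge\epsilon$. A set $U\subset U_0$ *realizes* the pattern if all $2^{|I|}$ combinations of these values occur in $U$. Let $N(U)$ be the number of realized patterns. We count the empty pattern when $U$ is nonempty.

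Every realized pattern gives a cube with anchor level $1/(2B)$. Its points are distinct because their rounded values vary independently while the anchor value stays fixed. Property $\mathsf C(\kappa)$ therefore implies
$$
\log N(U_0)\le\epsilon^{-1/\kappa}\log(1+n|G|^2).
$$

Write $U_{i,u}$ for the vectors in $U$ whose $i$th coordinate is $u$. If $|u-u'|\ge\epsilon$, then
$$
N(U)\ge N(U_{i,u})+N(U_{i,u'}). \tag{5}
$$
Indeed, a pattern realized by either subset does not involve $i$ and is realized by $U$. A pattern realized by both gives one further pattern, obtained by adding coordinate $i$ with the values $u,u'$.

To encode a vector in $U_0$, start with $U=U_0$ and scan the coordinates. At coordinate $i$, predict a value $u'$ maximizing $N(U_{i,u'})$, using a fixed rule for ties. Let $u$ be the true value.

- If $|u-u'|<\epsilon$, output $u'$ and leave $U$ unchanged.
- Otherwise, record $(i,u)$, output $u$, and replace $U$ by $U_{i,u}$.

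By (5), each record reduces $N(U)$ by a factor of at least two. The true vector always remains in $U$, so there are at most $\log_2N(U_0)$ records. The records determine the output. Hence, there are at most $(1+n|G|)^{\log_2N(U_0)}$ outputs.

Take the union of the outputs over all groups. This covers the unrounded vectors within $2\epsilon$. Multiply the outputs by the points of an $\epsilon$-grid in $[1,B]$, and add the zero vector. The result is a cover of radius $(2B+1)\epsilon$ with the stated size. Rescaling $\epsilon$ completes the proof. ∎

The construction depends on the points only through a finite set of rounded vectors. Under the convention of Section 2.2, the event that a given vector belongs to this set is analytic. The covers are therefore universally measurable.

**Pooling.** Draw independent fair coins $A_i\in\{0,1\}$. Put $V_i=X_i$ if $A_i=1$ and $V_i=\widetilde X_i$ otherwise. The triples $(V_i,A_i,A_iY_i)$ are i.i.d., with
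$$
V_i\sim\overline P=\frac{P+Q}2,\qquad \Pr(A_i=0\mid V_i)=\eta(V_i),\qquad \eta=\frac{r_0}{1+r_0}.
$$
Since $0\le w\le1$ and $P(w)\ge1/B$, we have $P\{w\ge1/(2B)\}\ge1/(2B)$. For a pooled sample of size $n$, the event $\mathcal E=\{\max_iw(V_i)\ge1/(2B)\}$ thus satisfies
$$
\Pr(\mathcal E^c)\le e^{-n/(4B)}. \tag{6}
$$
On $\mathcal E$, the covers in Lemma D.1 approximate $(r_0(V_i))_i$. They are constructed from the pooled covariates alone.

## Appendix E. Proof of Lemma A.3

Put $t_*=n^{-\kappa/(1+\kappa)}$ and $\mathcal T=\{1,1/2,1/4,\ldots\}\cap[t_*,1]$. We may assume that $t_*\le1/2$. We construct an estimator of $\eta$ for each level $t\in\mathcal T$ and then combine them.

**Step 1: One level.** Generate independent labels
$$
A_i^t\sim\operatorname{Bernoulli}\big((1-A_i+t)/4\big).
$$
Given the pooled covariates, their success probabilities are $(\eta(V_i)+t)/4\in[t/4,1/2]$.

Let $\mathcal L$ be the cover from Lemma D.1 at scale $\epsilon_t=(t/n)^{\kappa/(1+2\kappa)}$. Each $g\in\mathcal L$ defines a product law for the labels, with $\eta(V_i)$ replaced by $g_i/(1+g_i)$. On $\mathcal E$, the true law has KL divergence at most $n\epsilon_t^2/t$ from one of these laws. Here we used
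$$
\mathrm{KL}(\operatorname{Bernoulli}(q)\,\|\,\operatorname{Bernoulli}(q'))\le\frac{(q-q')^2}{q'(1-q')}.
$$
Its divergence from their uniform mixture is therefore at most $\log|\mathcal L|+n\epsilon_t^2/t$.

Write the mixture's predictive probability for $A_i^t$, given the preceding labels, as $(\widehat\eta_{t,i}+t)/4$. The chain rule for KL divergence, its lower bound by squared Hellinger distance, and (6) give
$$
\frac1n\sum_{i=1}^n\mathbb E\Big(\sqrt{\widehat\eta_{t,i}+t}-\sqrt{\eta(V_i)+t}\Big)^2\le C\frac{\epsilon_t^2}{t}\log^2n.
$$
We also used the identity $\epsilon_t^{-1/\kappa}/n=\epsilon_t^2/t$.

Choose $I$ uniformly from $\{1,\ldots,n\}$. Define $\widehat\eta_t(x)$ by recomputing $\widehat\eta_{t,I}$, including the cover, with $V_I$ replaced by $x$. The variable $V_i$ is independent of the other covariates and of the labels preceding $i$. Hence,
$$
\mathbb E\int\Big(\sqrt{\widehat\eta_t+t}-\sqrt{\eta+t}\Big)^2d\overline P\le C\frac{\epsilon_t^2}{t}\log^2n. \tag{7}
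$$

**Step 2: Combining the levels.** Define the Euclidean vectors
$$
\Psi(u)=\big(t^{(p-1)/2}\sqrt{u+t}\big)_{t\in\mathcal T},\qquad
\widehat\Psi(x)=\big(t^{(p-1)/2}\sqrt{\widehat\eta_t(x)+t}\big)_{t\in\mathcal T}.
$$
Let $\widehat\eta(x)$ be the smallest minimizer of $\|\Psi(u)-\widehat\Psi(x)\|$ over $u\in[t_*,B/(1+B)]$. Comparison with $u=\max(\eta,t_*)$ gives, pointwise,
$$
\|\Psi(\widehat\eta)-\Psi(\eta)\|\le2\|\widehat\Psi-\Psi(\eta)\|+\|\Psi(\max(\eta,t_*))-\Psi(\eta)\|.
$$
The square of the last term is at most $\sum_{t\in\mathcal T}t^{p-2}t_*^2\le Ct_*^p\log n$.

The function $t^{p-2}\epsilon_t^2$ is a power of $t$, so its maximum on $[t_*,1]$ occurs at an endpoint. Its endpoint values are $t_*^p=n^{-p\kappa/(1+\kappa)}$ and $n^{-2\kappa/(1+2\kappa)}$. Multiplying (7) by $t^{p-1}$ and summing over $t$ therefore yields
$$
\mathbb E\int\|\Psi(\widehat\eta)-\Psi(\eta)\|^2d\overline P\le Cn^{-T_p^-(\kappa)}\log^3n. \tag{8}
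$$

**Step 3: Returning to the ratio.** At a given point, let $M=\max(\eta,\widehat\eta)\in[t_*,1]$. There is a $t\in\mathcal T$ with $M\le t<2M$. This coordinate alone shows that
$$
\|\Psi(\widehat\eta)-\Psi(\eta)\|^2\ge cM^{p-2}(\widehat\eta-\eta)^2.
$$

Set $\widehat r=\widehat\eta/(1-\widehat\eta)\in[t_*,B]$. The map $u\mapsto u/(1-u)$ is Lipschitz on $[0,B/(1+B)]$ and is at least $u$. Thus, (1) gives
$$
d_\phi(r_0,\widehat r)\le C\log n\,\|\Psi(\widehat\eta)-\Psi(\eta)\|^2.
$$
The lemma follows from (8) and $P\le2\overline P$. ∎

## Appendix F. Proof of Lemma A.4

Apply Lemma A.3 with $p=2$ to half of each sample. This gives an estimator $\widehat r\in[0,B]$ with
$$
\mathbb E\|\widehat r-r_0\|_{L^2(P)}^2\le C\epsilon_0^2,\qquad \epsilon_0=n^{-\kappa/(2+2\kappa)}.
$$
Pool the other halves into a sample of size $\ell=\lfloor n/2\rfloor$. Write $z_i=z(V_i)$, $r_i=r_0(V_i)$, and $\widehat r_i=\widehat r(V_i)$.

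**Step 1: Test vectors.** Let $\epsilon_j=2^{-j}\epsilon_0$, and let $J$ be the largest integer with $\epsilon_J\ge n^{-\kappa}$. For large $n$, we have $1\le J\le C\log n$.

Put $\mathcal L_0=\{(\widehat r_i)_i\}$. For $1\le j\le J$, let $\mathcal L_j$ be the cover from Lemma D.1 at scale $\epsilon_j$. Then
$$
\log|\mathcal L_j|\le CH_j,\qquad H_j:=\epsilon_j^{-1/\kappa}\log^2n.
$$

Let $\lambda_j=\epsilon_j^{-1}\sqrt{H_j/n}$. Form the indexed family of vectors
$$
q=\pm\lambda_j(g-g'),\qquad g\in\mathcal L_j,\quad g'\in\mathcal L_{j-1},\quad 1\le j\le J.
$$
Give each such vector the weight $\omega_q=(2J|\mathcal L_j||\mathcal L_{j-1}|)^{-1}$. The weights sum to one.

**Step 2: Sequential imputation.** Start with $K_{q,0}=1$. At step $i$, compute
$$
S_i=\sum_q\omega_qK_{q,i-1}\tanh(q_i).
$$
Choose $h_i=1$ if $z_iS_i\ge0$, and $h_i=-1$ otherwise. Then reveal $(A_i,A_iY_i)$ and set
$$
e_i=\tfrac12z_iA_i(Y_i-h_i),\qquad K_{q,i}=K_{q,i-1}\{1+e_i\tanh(q_i)\}.
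$$

Since $|Y_i|\le1$, we have $|e_i|\le1$ and $S_ie_i\le0$. All $K_{q,i}$ are positive, and $\sum_q\omega_qK_{q,i}$ never increases. Therefore, $K_{q,\ell}\le1/\omega_q$.

For $|x|\le1$ and real $t$, convexity gives $e^{tx}\le\cosh t+x\sinh t$. It follows that $1+x\tanh t\ge e^{tx-t^2/2}$. Applying this inequality at the indices with $A_i=1$, we obtain
$$
\sum_iq_ie_i\le\log(1/\omega_q)+\frac12\sum_iA_iq_i^2.
$$
Consequently, for all $g\in\mathcal L_j$ and $g'\in\mathcal L_{j-1}$,
$$
\Big|\sum_ie_i(g_i-g_i')\Big|\le\frac{CH_j}{\lambda_j}+\frac{\lambda_j}2\sum_iA_i(g_i-g_i')^2. \tag{9}
$$

**Step 3: The estimator.** Define
$$
\widehat\theta=\frac2\ell\sum_{i=1}^\ell z_i\big\{(1-A_i)h_i+A_i\widehat r_i(Y_i-h_i)\big\}.
$$
This is the DR formula with $h_i$ in place of a regression estimate. With $\theta=Q(zf_0)$, its error is
$$
\widehat\theta-\theta=\Big(\frac2\ell\sum_iz_iA_ir_iY_i-\theta\Big)+\frac2\ell\sum_iz_ih_i(1-A_i-A_ir_i)+\frac4\ell\sum_ie_i(\widehat r_i-r_i).
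$$

The first term is an average of bounded, centered i.i.d. variables. For the second term, condition on $\widehat r$, all pooled covariates, and the observations revealed before step $i$. Then $h_i$ is fixed, and $1-A_i-A_ir_i$ has mean zero. The second term is therefore an average of bounded martingale differences. Both terms have expected absolute value $O(n^{-1/2})$.

Call the third term $R$. It is bounded, so (6) makes its contribution on $\mathcal E^c$ negligible. On $\mathcal E$, choose $g^{(j)}\in\mathcal L_j$ within $\epsilon_j$ of $(r_i)_i$ for $j\ge1$, and put $g^{(0)}=(\widehat r_i)_i$. Then
$$
\mathbb E\Big[1_{\mathcal E}\sum_iA_i\big(g_i^{(j)}-g_i^{(j-1)}\big)^2\Big]\le Cn\epsilon_j^2.
$$
For $j=1$, this uses the error bound for $\widehat r$. Telescoping and applying (9), we obtain
$$
\mathbb E|R|\le Cn^{-\kappa}+\frac{C\log n}{\sqrt n}\sum_{j=1}^J\epsilon_j^{1-1/(2\kappa)}.
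$$

If $\kappa\le1/2$, each summand is at most $n^{1/2-\kappa}$. If $\kappa>1/2$, the sum is at most $C\epsilon_0^{1-1/(2\kappa)}$, which decays polynomially in $n$. In that case, $\mathbb E|R|=o(n^{-1/2})$. ∎

## Appendix G. Proofs of Theorems 4.2 and 4.4

**Step 1: The classes.** For each integer $H\ge1$, let $\mathcal S_H=\{-1,1\}^H$ and $E_H=\{-1,1\}^{\mathcal S_H}$. A point of $E_H$ is thus a vector $x=(x_\sigma)_{\sigma\in\mathcal S_H}$. Add one further point $o_H$, and embed the finite blocks $E_H\cup\{o_H\}$ disjointly in $\mathcal X$.

Set $\Delta=H^{-\kappa}/4$. Let $v=1/2$ for the mid class and $v=2\Delta$ for the low class. The class consists of the functions
$$
w_{H,\sigma}(x)=
\begin{cases}
v+\Delta x_\sigma,&x\in E_H,\\
1,&x=o_H,\\
0,&\text{otherwise},
\end{cases}
\qquad H\ge1,\quad\sigma\in\mathcal S_H.
$$

Let $\tau=2\kappa/(1+2\kappa)$ for the mid class and $\tau=p\kappa/(1+\kappa)$ for the low class. In both cases, $\tau<1$. Moreover,
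$$
N_H:=\frac{vH}{\Delta^2}\quad\text{satisfies}\quad v^{p-2}\Delta^2\asymp N_H^{-\tau},\qquad v^{p-1}H\asymp N_H^{1-\tau}. \tag{10}
$$

**Step 2: Upper bound for adaptation.** Consider a cube of positive dimension $D$, with a fixed anchor level, a small gap $\epsilon$, and precision $\zeta=\epsilon^{3+1/\kappa}$. All its functions are positive at the anchor, so they belong to the same block $H$.

There are only $2^H$ functions in that block, so $D\le H$. Also, $\epsilon/2\le\epsilon-2\zeta\le2\Delta$, which gives $H\le\epsilon^{-1/\kappa}$. Both classes therefore have property $\mathsf C(\kappa)$. Lemma A.4 gives the upper bounds in part 1 of Theorem 4.2.

**Step 3: Lower bound for ratio estimation.** For $i\le H$, define $x^{(i)}\in E_H$ by $x^{(i)}_\sigma=\sigma_i$. These points, together with the anchor $o_H$, form a cube of dimension $H$ and precision zero, with values $v\pm\Delta$. Lemma B.1 and (10), with $H\to\infty$, show that $\tau_p(\mathcal W)\le\tau$.

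**Step 4: Upper bound for ratio estimation.** The first test covariate identifies $H$. We estimate the ratio by zero outside that block, which incurs no loss.

Within the block, $r_0=s\,w_{H,\sigma}$ for some $s\in[1,B]$. We apply LSIF separately on $\{o_H\}$ and on $E_H$. Let $s'$ range over a grid of mesh at most $1/n$ in $[1,B]$, with $O(n)$ points. The candidates are:

- the constants $s'$ on $\{o_H\}$;
- the constants $s'v$ on $E_H$, if $n<N_H$;
- all functions $s'w_{H,\sigma'}$ on $E_H$, if $n\ge N_H$.

Consider either piece $E$, and call its candidate set $\mathcal C$. Put $t=1$ for $\{o_H\}$ and $t=v$ for $E_H$. On $E$, the true ratio and all candidates are of order $t$. LSIF minimizes the sample average $\overline\xi_g$ of
$$
\xi_g(X,\widetilde X)=\tfrac12(g^2-r_0^2)(X)1_E(X)-(g-r_0)(\widetilde X)1_E(\widetilde X).
$$
The terms involving only $r_0$ do not affect the minimizer $\widehat g$.

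The mean of $\xi_g$ is $\mu_g=\frac12\int_E(g-r_0)^2dP$. For $K=Ct$, we have $|\xi_g|\le K$ and $\mathbb E\xi_g^2\le K\mu_g$. The second bound uses $dQ\le Ct\,dP$ on $E$.

The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives $\mathbb Ee^{-\xi_g/(2K)}\le e^{-\mu_g/(4K)}$. By independence and Jensen's inequality,
$$
\mathbb E\max_{g\in\mathcal C}\big(\mu_g/2-\overline\xi_g\big)\le\frac{2K\log|\mathcal C|}{n}.
$$
Since $\mathbb E\overline\xi_{\widehat g}\le\min_g\mu_g$, it follows that
$$
\mathbb E\mu_{\widehat g}\le2\min_{g\in\mathcal C}\mu_g+\frac{4K\log|\mathcal C|}{n}.
$$

By (1), the Bregman loss on $E$ is at most $Ct^{p-2}\mu_{\widehat g}$. Using $t^{p-1}\le1$, we bound the total risk by
$$
\frac{C\log n}{n}+C
\begin{cases}
v^{p-2}\Delta^2,&n<N_H,\\
v^{p-1}H/n,&n\ge N_H.
\end{cases}
$$
By (10), this is $O(n^{-\tau})$, uniformly in $H$. This proves part 2 of Theorem 4.2.

**Step 5: Lower bound for adaptation.** Fix $H$. Let $P$ put mass $1/2$ on $o_H$ and distribute the other half uniformly over $E_H$. Then $P(w_{H,\sigma})=(1+v)/2\ge1/2$.

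Let $Y\in\{-1,1\}$ and $0<\delta\le1/2$. Under hypothesis $\pm$, choose $\sigma$ uniformly and use the ratio determined by $w_{H,\sigma}$. Set $f_0(x)=\pm\delta x_\sigma$ on $E_H$ and $f_0=0$ elsewhere. Then
$$
Q(f_0)=\pm\frac{\delta\Delta}{1+v}.
$$

As a reference law, set $f_0=0$ and replace $v+\Delta x_\sigma$ by $v$. On $E_H$, the likelihood ratios of one train observation and one test observation are $1\pm\delta x_\sigma y$ and $1+\Delta x_\sigma/v$. At $o_H$, both equal one.

Different coordinates $x_\sigma$ are independent under the reference law. Hence, each of the two mixtures has chi-square divergence from that law equal to
$$
2^{-H}\left[\Big(1+\frac{\delta^2}2\Big)^n\Big(1+\frac{\Delta^2}{v(1+v)}\Big)^n-1\right].
$$
Suppose that
$$
n\delta^2\le H/4,\qquad n\Delta^2/v\le H/4. \tag{11}
$$
The divergence is then at most $2^{-H}e^{H/2}$, which tends to zero as $H\to\infty$. For large $H$, the two mixtures are within total variation $1/2$. Every estimator consequently has maximum expected error at least $c\delta\Delta$.

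For Theorem 4.2, take $H=n$ and $\delta=1/2$. Since $\Delta^2/v\le1/8$, condition (11) holds. The lower bound is $cn^{-\kappa}$. Together with Step 2, this proves part 1.

For Theorem 4.4, use the low class with $\kappa=a/(1-a)$. Step 4 with $p=2$ gives the stated ratio rate. Take
$$
H=\lceil n^{1-a}\rceil,\qquad \delta=\tfrac12n^{-\max\{b,a/2\}}.
$$
Then $n\delta^2\le H/4$. Also, $H^{1+\kappa}\ge n$, so $n\Delta^2/v=nH^{-\kappa}/8\le H/8$. Thus, (11) holds. Finally, $\|f_0\|_\infty\le n^{-b}$ and
$$
\delta\Delta\asymp n^{-a-\max\{b,a/2\}},
$$
which proves Theorem 4.4. ∎
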